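# NEGATIVE ASSOCIATION OF LOG CONCAVE VARIABLES GIVEN THEIR SUM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Independent random variables with log concave densities become negatively associated when their sum is held fixed. Joag-Dev and Proschan deduced this from a monotonicity theorem of Efron. A direct proof is given here. Fixing the vector sum of two independent copies replaces the densities by indicators of intervals, and the inequality that remains is proved by cutting a rectangle into hooks. Neither Efron's theorem, nor its two-variable case, nor the preservation of log concavity under convolution is needed. One argument covers densities on the real line and on the integers, with no assumption of smoothness or strict positivity. Efron's theorem is obtained as a by-product.

*Key words and phrases.* Negative association, log concavity, Pólya frequency functions, Efron's theorem, symmetric chains.

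## 1. Introduction and summary.

A principal source of negatively associated (NA) distributions is Theorem 2.8 of Joag-Dev and Proschan (1983): independent variables with log concave ($PF_2$) densities are NA conditionally on their sum. This paper proves that theorem from the definitions.

The original proof combines a conditional covariance formula and Tchebycheff's inequality with the theorem of Efron (1965), by which such variables increase stochastically with their sum. Most of the work lies in Efron's theorem. One first compares the conditional distributions of two variables at different values of their sum. One then couples these distributions through their quantile functions. Finally one passes to more variables by an induction which requires that convolution preserve log concavity.

Efron's theorem has been revisited several times. Shanthikumar (1987) extends it by means of a general criterion for comparing random vectors. Saumard and Wellner (2014, 2018) give other proofs of the two-variable case, and retain the induction through convolutions. For integer valued variables there are proofs by queueing networks and coupled Markov processes; see Daduna and Szekli (1996), Liggett (2000), and Cator and Ferrari (2026).

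The proof in Section 2 bypasses Efron's theorem. It uses only one consequence of log concavity: the sets $\{u : p(u)p(z-u) > \lambda\}$ are intervals centered at $z/2$. This reduces the theorem to a comparison of two opposite sections of a box (Lemma 2.3), in which no densities appear. In Section 3 the same lemma yields Efron's theorem.

The individual devices have been used before. The hooks are those of the symmetric chain decomposition of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951), and on the integers Lemma 2.3 is an immediate consequence of their result. For binary variables, fixing the sum of two copies is the "folding" used by van den Berg and Gandolfi (2013) and applied to NA by Gandolfi (2018). Decomposing a symmetric unimodal function into its level sets is classical; see Anderson (1955). Splitting according to the sum over one block of variables is taken from Joag-Dev and Proschan. The contribution here is the reduction of their theorem to the hook construction.

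Apart from Fubini's theorem and dominated convergence, we need one identity, which is checked by expanding the product. If $\mathbf U$ and $\mathbf V$ are independent and identically distributed and $f, g$ are bounded, then

$$2\operatorname{Cov}\{f(\mathbf U), g(\mathbf U)\} = E\big[\{f(\mathbf U)-f(\mathbf V)\}\{g(\mathbf U)-g(\mathbf V)\}\big]. \tag{1.1}$$

All functions are Borel, and "increasing" means nondecreasing in each argument. Either all the variables range over $\mathbb R$ with Lebesgue measure, or all range over $\mathbb Z$ with counting measure. In the second case intervals consist of integers, and integrals over these variables are sums.

## 2. Theoretical results.

For a vector $\mathbf x$, let $\Sigma\mathbf x$ be the sum of its coordinates, and let $\mathbf x_A = (x_i,\ i\in A)$.

**DEFINITION 2.1.** A random vector $\mathbf X$ is NA if $\operatorname{Cov}\{f(\mathbf X_A), g(\mathbf X_B)\}\le 0$ for all disjoint index sets $A, B$ and all increasing $f, g$ for which the covariance exists.

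**DEFINITION 2.2.** A function $p\ge 0$ on $\mathbb R$ is *log concave* if $\log p$ is concave, the value $-\infty$ being allowed. A function on $\mathbb Z$ is log concave if it is the restriction of such a function. Equivalently, its support is an interval and $p(u)^2\ge p(u-1)p(u+1)$.

The integral $\int_{\Sigma\mathbf x=r}\phi(\mathbf x)\,d\mathbf x$ is formed by solving $\Sigma\mathbf x=r$ for one coordinate and integrating over the others. The choice of coordinate is immaterial, and in dimension one the value is $\phi(r)$. A *box* is a product $Q=\prod_{i=1}^n[a_i,b_i]$ of bounded intervals. Its *sections* are the sets $Q(r)=\{\mathbf x\in Q:\Sigma\mathbf x=r\}$, and integrals over them are understood in the sense just described.

**LEMMA 2.3.** *Let $f$ be increasing on the box $Q=\prod_{i=1}^n[a_i,b_i]$. If $r\le r'$ and $r+r'=\sum_i(a_i+b_i)$, then*

$$\int_{Q(r)} f\ \le\ \int_{Q(r')} f. \tag{2.1}$$

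**PROOF.** For $n=1$, the points $r$ and $r'$ are symmetric about the midpoint of $Q$. Either both lie outside $Q$ and both sides vanish, or both lie in $Q$ and (2.1) reads $f(r)\le f(r')$.

Let $n\ge2$, and translate so that $a_1=a_2=0$. Put $t=x_1+x_2$ and $h=\min(x_1,\,b_2-x_2)$, or equivalently

$$x_1=\max(t-b_2,\,0)+h,\qquad x_2=\min(t,\,b_2)-h. \tag{2.2}$$

The level sets of $h$ are the hooks shown in Table 1. By (2.2), the rectangle $[0,b_1]\times[0,b_2]$ is described by

$$0\le h\le \min(b_1,b_2),\qquad h\le t\le b_1+b_2-h.$$

For fixed $h$, both $x_1$ and $x_2$ increase with $t$. Thus $f$ becomes an increasing function $f_h(t,x_3,\dots,x_n)$ on the $(n-1)$-dimensional box

$$Q_h=[h,\ b_1+b_2-h]\times\prod_{i\ge3}[a_i,b_i],$$

whose endpoints still add up to $r+r'$. For fixed $t$, the change from $x_1$ to $h$ is a translation. Therefore

$$\int_{Q(r)}f=\int_{[0,\,\min(b_1,b_2)]}\Big\{\int_{Q_h(r)}f_h\Big\}\,dh,$$

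and likewise for $r'$. The induction hypothesis, applied to each $Q_h$, gives (2.1). □

TABLE 1. *Values of $h$ on the integer rectangle with $b_1=3$, $b_2=2$. Along hook $h$, the sum $t$ runs from $h$ to $5-h$.*

| | $x_1=0$ | $x_1=1$ | $x_1=2$ | $x_1=3$ |
|---|:-:|:-:|:-:|:-:|
| $x_2=2$ | 0 | 0 | 0 | 0 |
| $x_2=1$ | 0 | 1 | 1 | 1 |
| $x_2=0$ | 0 | 1 | 2 | 2 |

Now let $X_1,\dots,X_k$, $k\ge2$, be independent with densities $p_1,\dots,p_k$. Their sum $S$ has density

$$q(s)=\int_{\Sigma\mathbf x=s}\prod_i p_i(x_i)\,d\mathbf x,$$

so $0<q(S)<\infty$ almost surely. When $0<q(s)<\infty$, the conditional distribution of $\mathbf X$ given $S=s$ is the one with density $\prod_i p_i(x_i)/q(s)$ on $\{\Sigma\mathbf x=s\}$.

**THEOREM 2.4** (Joag-Dev and Proschan, 1983). *Let $X_1,\dots,X_k$ be independent with log concave densities, all on $\mathbb R$ or all on $\mathbb Z$. For every $s$ with $0<q(s)<\infty$, the conditional distribution of $\mathbf X$ given $S=s$ is NA. In particular, $\mathbf X$ given $S$ is almost surely NA.*

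**PROOF.** We may suppose that $A$ and $B$ are nonempty and partition $\{1,\dots,k\}$. By truncation and dominated convergence, we may also suppose that the increasing functions $f$ and $g$ are bounded.

Apply (1.1) to two independent copies of the conditioned vector, and write their values as $\mathbf x$ and $\mathbf z-\mathbf x$. This gives

$$2q(s)^2\operatorname{Cov}\{f(\mathbf X_A),g(\mathbf X_B)\mid S=s\}=\int_{\Sigma\mathbf z=2s}\int_{\Sigma\mathbf x=s}F(\mathbf x_A)\,G(\mathbf x_B)\prod_i w_i(x_i)\,d\mathbf x\,d\mathbf z, \tag{2.3}$$

where, with the dependence on $\mathbf z$ suppressed,

$$F(\mathbf x_A)=f(\mathbf x_A)-f(\mathbf z_A-\mathbf x_A),\qquad G(\mathbf x_B)=g(\mathbf x_B)-g(\mathbf z_B-\mathbf x_B),\qquad w_i(u)=p_i(u)\,p_i(z_i-u).$$

Each $w_i$ is log concave and symmetric about $z_i/2$. Hence, for $\lambda_i>0$, the set $\{w_i>\lambda_i\}$ is empty or is an interval centered at $z_i/2$. The interval is bounded, since the integrable function $p_i(u)+p_i(z_i-u)$ exceeds $\sqrt{\lambda_i}$ on it.

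Substitute into (2.3) the Lebesgue integrals $w_i(x_i)=\int_0^\infty \mathbf 1\{w_i(x_i)>\lambda_i\}\,d\lambda_i$, and integrate first over $\mathbf x$. Fubini's theorem applies because $FG$ is bounded and the total weight is $q(s)^2$. It thus suffices to prove that

$$\int_{Q(s)}F(\mathbf x_A)\,G(\mathbf x_B)\,d\mathbf x\le0 \tag{2.4}$$

whenever $\Sigma\mathbf z=2s$ and $Q=\prod_i[a_i,b_i]$ is a box with $a_i+b_i=z_i$ for all $i$. (On $\mathbb R$, including the endpoints of the intervals changes $Q(s)$ by a null set, since $k\ge2$.)

Write $Q=Q_A\times Q_B$, and split the integral according to $r=\Sigma\mathbf x_A$. Put $r'=\Sigma\mathbf z_A-r$, so that

$$r+r'=\Sigma\mathbf z_A,\qquad (s-r)+(s-r')=\Sigma\mathbf z_B. \tag{2.5}$$

The reflections $x_i\mapsto z_i-x_i$ preserve measure. They carry $Q_A(r)$ onto $Q_A(r')$ and $Q_B(s-r)$ onto $Q_B(s-r')$. The left side of (2.4) therefore equals

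$$\int\Big\{\int_{Q_A(r)}f-\int_{Q_A(r')}f\Big\}\Big\{\int_{Q_B(s-r)}g-\int_{Q_B(s-r')}g\Big\}\,dr.$$

By (2.5), Lemma 2.3 applies to both factors. If $r\le r'$, then $s-r\ge s-r'$, so the first factor is $\le0$ and the second is $\ge0$. If $r\ge r'$, both signs are reversed. In either case the product is $\le0$, which proves (2.4). □

**REMARK 2.5.** Efron's induction, like that of Lemma 2.3, replaces several coordinates by their sum. The saving here comes from symmetrizing first. In his argument the new coordinate has a convolution as its density, and this must be shown to be log concave. Here the new coordinate simply ranges over another interval. In his argument two variables are recovered from their sum by conditional quantile functions, and these must be shown to increase with the sum. Here they are recovered by the explicit formula (2.2).

## 3. Applications.

**3.1. Efron's theorem.** The result on which the original proof rested follows from the same reduction.

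**COROLLARY 3.1** (Efron, 1965). *Under the assumptions of Theorem 2.4, let $s<s'$, with $q(s)$ and $q(s')$ in $(0,\infty)$. Then*

$$E\{\phi(\mathbf X)\mid S=s\}\le E\{\phi(\mathbf X)\mid S=s'\}$$

*for every increasing $\phi$ which is integrable under both conditional distributions.*

**PROOF.** By truncation, take $\phi$ bounded. Draw independently from the two conditional distributions, and call the values $\mathbf x$ and $\mathbf z-\mathbf x$. The right side minus the left side, multiplied by $q(s)q(s')$, is

$$\int_{\Sigma\mathbf z=s+s'}\int_{\Sigma\mathbf x=s}\{\phi(\mathbf z-\mathbf x)-\phi(\mathbf x)\}\prod_i w_i(x_i)\,d\mathbf x\,d\mathbf z.$$

Decompose the $w_i$ into level sets as before. Each resulting box $Q$ has endpoints adding up to $s+s'$. It contributes $\int_{Q(s')}\phi-\int_{Q(s)}\phi$, which is $\ge0$ by Lemma 2.3. □

**3.2. Standard distributions.** Theorem 2.4 covers the following familiar NA families, all listed by Joag-Dev and Proschan. Each is obtained by fixing the sum of independent log concave variables.

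(a) Poisson variables give the multinomial.

(b) Binomial variables with a common success probability give the multivariate hypergeometric.

(c) Gamma variables with a common scale and shape parameters at least 1, conditioned on $S=1$, give the Dirichlet with all parameters at least 1.

(d) Negative binomial variables with a common success probability and shape parameters at least 1 give the Dirichlet compound multinomial with all parameters at least 1.
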